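# The worst-case error of tuning-free matrix completion under arbitrary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Square-root matrix completion with penalty $\lambda\asymp1/\sqrt n$ needs no knowledge of the noise size and is optimal for i.i.d. sub-Gaussian noise. We determine its worst-case error when the noise is arbitrary and may depend on the sampling pattern. Consider $n\times n$ matrices of fixed rank, sampled uniformly at rate $p=n^{-\alpha}$ for a fixed $\alpha\in(0,1)$. Up to logarithmic factors, the worst-case Frobenius error under noise of norm $\delta$ is $n^{\psi(\alpha)}\delta/\sqrt p$. Here $\psi$ is an explicit piecewise linear function with infinitely many pieces and maximum $3/20$. The worst case is over matrices of coherence at most $n^{1-\alpha-2\psi(\alpha)}/\mathrm{polylog}(n)$. For bounded coherence and $\alpha\le2/5$ we prove a weaker, still polynomial, lower bound. For $\alpha<3/5$ and coherence at most $\log^5n$, nuclear norm least squares tuned to the noise size has polynomially smaller worst-case error.

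## 1 Introduction

In noisy matrix completion, one estimates a rank-$r$ matrix $L^\star\in\mathbb R^{n\times n}$ from the entries
$$M_{ij}=L^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega .$$
Let $\mathcal P_\Omega$ set all entries outside $\Omega$ to zero. The standard convex estimator solves
$$\min_L\ \tfrac12\|\mathcal P_\Omega(L-M)\|_F^2+\tau\|L\|_*, \tag{1}$$
where $\tau$ must be matched to the noise size. Its tuning-free counterpart, `square-root MC`, solves
$$\min_L\ \|\mathcal P_\Omega(L-M)\|_F+\lambda\|L\|_*. \tag{2}$$
Yang and Ma [YM22] proved that (2) with $\lambda=C_\lambda/\sqrt n$ attains the optimal rates that Chen et al. [CCF+20] had obtained for (1). Both results assume i.i.d. sub-Gaussian noise.

The estimators are equally well defined for arbitrary noise. Writing $\delta=\|\mathcal P_\Omega(E)\|_F$, the benchmark is then $\delta/\sqrt p$. No method can guarantee a smaller order, because such noise can imitate a rescaling of $L^\star$ of that size. This leads to the following question.

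*How far from the benchmark can square-root MC be under arbitrary noise, and does it still match the tuned estimator?*

**Our contributions.** We find the exponent of the loss at every sampling rate $p=n^{-\alpha}$, for fixed rank and under a coherence bound that grows with $n$. The main case is $\alpha\le2/5$, where the exponent changes form infinitely often.

The lower bound comes from a hierarchical example. An error in one row is cancelled on $\Omega$ by a smaller component. That component is cancelled on $\Omega$ by a still smaller one, and so on, until the rows and columns run out. Every solution of (2) is forced to contain the original error. The upper bound shows that no noise can do worse, up to logarithms.

We also show that a tuned version of (1) is polynomially better when $\alpha<3/5$ and the coherence is at most $\log^5n$. Thus the equivalence established in [YM22] does not extend to arbitrary noise.

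Two earlier results are closest to ours. Both concern nuclear norm minimization subject to $\|\mathcal P_\Omega(L-M)\|_F\le\delta$. Candès and Plan [CP10] bound its loss relative to the benchmark by $O(\sqrt n)$. Krahmer and Stöger [KS21] construct a feasible matrix with nuclear norm at most $\|L^\star\|_*$ and loss of order $\sqrt{r/p}$, but that matrix need not be a minimizer. Our bounds apply to the actual minimizers of (2).

**Notation.** We write $|v|$ for the Euclidean norm, $\|X\|$ for the spectral norm, and $\|X\|_{(k)}$ for the sum of the $k$ largest singular values. The projector onto the columns of $U$ is $\Pi_U$, and $\Pi_U^\perp=I-\Pi_U$. The relations $a\lesssim b$ and $a\lessapprox b$ mean $a\le Cb$ and $a\le b\log^Cn$, where $C$ depends only on $\alpha,r,C_\lambda$. Throughout, $n$ is sufficiently large, and "w.h.p." means with probability tending to one.

## 2 Main results

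We make three assumptions, none of which concerns the noise.

**Assumption 1.** Entries are observed independently with probability $p=n^{-\alpha}$, where $\alpha\in(0,1)$ is fixed.

**Assumption 2.** The matrix $L^\star$ is nonrandom, has fixed rank $r$, and has SVD $U\Sigma V^\top$. It is $\mu$-incoherent: every row of $U$ and $V$ has squared norm at most $\nu:=\mu r/n$.

**Assumption 3.** The penalty in (2) satisfies $0<\lambda\le C_\lambda/\sqrt n$, where $C_\lambda$ is any fixed constant.

Define
$$\gamma(\alpha)=\max_{\ell\in\{1,2,\dots\}}\frac{2\ell\alpha-1}{2^{\ell+2}-4},\qquad
\psi(\alpha)=\begin{cases}\alpha/2-\gamma(\alpha),&\alpha\le2/5,\\ (1-\alpha)/4,&\alpha\ge2/5,\end{cases}\qquad \rho=n^{\psi(\alpha)}.$$

**Theorem 1 (lower bound).** *Let Assumptions 1 and 3 hold.*

*(a) There is a nonrandom rank-one $L^\star$ with $\mu\lesssim np\rho^{-4}\log^4n$ for which the following holds w.h.p. There are noise matrices, depending on $\Omega$ and with $\delta>0$ arbitrarily small, such that every solution $\hat L$ of (2) obeys*
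$$\|\hat L-L^\star\|_F\ge\frac{\rho}{\log^2n}\cdot\frac{\delta}{\sqrt p}.$$

*(b) If $\alpha\le2/5$, there is a nonrandom rank-one $L^\star$ with $\mu\lesssim1$ for which the same statement holds with the bound*
$$\|\hat L-L^\star\|_F\ge\frac{n^{\alpha/2-2\gamma(\alpha)}}{\log^3n}\cdot\frac{\delta}{\sqrt p}.$$

**Theorem 2 (upper bound).** *Let Assumptions 1–3 hold, and suppose $np\ge\mu\rho^2\log^{C_0}n$ for a large enough constant $C_0=C_0(\alpha,r,C_\lambda)$. Then w.h.p., for all $E$ simultaneously, every solution of (2) obeys*
$$\|\hat L-L^\star\|_F\lessapprox\rho\cdot\frac{\delta}{\sqrt p}.$$

**Theorem 3 (tuned estimator).** *Let Assumptions 1–2 hold with $\alpha<3/5$ and $\mu\le\log^5n$. Then w.h.p., for all $\bar\delta>0$ and all $E$ with $\delta\le\bar\delta$, every solution of (1) with $\tau=p^{1/3}\bar\delta$ obeys*
$$\|\hat L-L^\star\|_F\lessapprox p^{-1/6}\cdot\frac{\bar\delta}{\sqrt p}.$$

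**The exponent.** The example in Theorem 1(a) meets the hypothesis of Theorem 2. Hence $\psi$ is the exact exponent for that class of matrices. Its first pieces are:

| Range of $\alpha$ | $\psi(\alpha)$ |
|---|---|
| $[2/5,\,1)$ | $(1-\alpha)/4$ |
| $[4/17,\,2/5]$ | $(8\alpha+1)/28$ |
| $[8/49,\,4/17]$ | $(22\alpha+1)/60$ |

Each further piece corresponds to one more level of the hierarchy. The largest loss is $n^{3/20}$, at $p=n^{-2/5}$. The upper bound needs no assumption on the condition number or the signal-to-noise ratio.

**Dependence on coherence.** The example in Theorem 1(a) has $\mu\lesssim\log^4n$ when $\alpha\ge2/5$. It meets the sample size condition of [YM22] when $\alpha>13/59$. For smaller $\alpha$ it is more coherent than that condition allows, and part (b) supplies an example with bounded coherence.

For $\mu\lesssim1$ and $\alpha\le2/5$, the exponent therefore lies between $\alpha/2-2\gamma$ and $\alpha/2-\gamma$. Since $\gamma(\alpha)=O(\alpha2^{-1/(2\alpha)})$ as $\alpha\to0$, the loss at dense sampling rates is close to $p^{-1/2}$ even for such matrices.

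**The price of being tuning-free.** Restrict attention to $\mu\le\log^5n$ and ignore logarithms. In the worst case, (2) loses at least $(np)^{1/4}$ when $2/5\le\alpha<3/5$, and at least $p^{-1/4}$ when $\alpha\le2/5$ (see Lemma 1). Both exceed the tuned loss $p^{-1/6}$ by a power of $n$.

## 3 Outline of the proof

One recursion governs both bounds:
$$F_1=\rho^2,\qquad F_{j+1}=pF_j^2. \tag{3}$$
Informally, take $\delta=1$. Cancelling the observed part of a component of Frobenius norm $F_j$ introduces a component of norm $F_{j+1}$. It also multiplies the number of rows and columns in use by $F_{j+1}^2$, and only $n$ are available.

**Lemma 1.** *We have $1<F_1<1/p$, $F_1\le\sqrt{np}$, and $F_1\cdots F_\ell\le\sqrt n$ for all $\ell$. If $\alpha\le2/5$, then $F_1\ge p^{-3/4}$, and $F_1\cdots F_\ell=\sqrt n$ for some $\ell$.*

*Proof.* Since $F_1\cdots F_\ell=(pF_1)^{2^\ell-1}p^{-\ell}$, the largest starting value that keeps all these products at most $\sqrt n$ is $n^{\alpha-2\gamma}$. This value is less than $1/p$, and it gives equality for an $\ell$ attaining $\gamma$.

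Suppose $\alpha\le2/5$. The starting value $p^{-3/4}$ gives the sequence $p^{-3/4},p^{-1/2},1,\dots$, whose largest product is $p^{-5/4}\le\sqrt n$. Hence $F_1\ge p^{-3/4}$. Taking $\ell=2$ gives $F_1\le(\sqrt n/p)^{1/3}\le\sqrt{np}$.

If $\alpha\ge2/5$, then $F_1=\sqrt{np}\le p^{-3/4}$. Thus $F_j\le1$ for $j\ge3$, and $F_1F_2=n^{3/2}p^{5/2}\le\sqrt n$. ∎

### 3.1 Proof of Theorem 1

**Step 1: Prescribing the solutions.** A *link* is a pair of unit vectors $(g,g')$ in $\mathbb R^n$ such that $gg'^\top$ is supported on $\Omega$. A *system* is a family of links $(g_e,g_e')$ in which the $g_e$ are orthonormal and the $g_e'$ are orthonormal. Given *labels* $\phi_e$ in a Euclidean space, the system *generates* the matrix
$$L_{ij}=\Big\langle\sum_eg_e(i)\phi_e,\ \sum_eg_e'(j)\phi_e\Big\rangle .$$

**Lemma 2.** *Let $M$ be generated by a system of fewer than $\lambda^{-2}$ links. Then every solution of (2) agrees with $M$ on $\Omega$ and is generated by the same system, possibly with other labels.*

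*Proof.* Put $Y=\sum_eg_eg_e'^\top$. It is supported on $\Omega$, with $\|Y\|=1$, $\lambda\|Y\|_F<1$ and $\langle Y,M\rangle=\|M\|_*$. The objective at $L$ is at least
$$\lambda\|M\|_*+(1-\lambda\|Y\|_F)\|\mathcal P_\Omega(L-M)\|_F+\lambda\big(\|L\|_*-\langle Y,L\rangle\big).$$
The objective at $M$ equals $\lambda\|M\|_*$, so the last two terms vanish at a solution. Each singular pair $(u,v)$ of the solution then has $u^\top Yv=1$. This forces $u=\sum_ec_eg_e$ and $v=\sum_ec_eg_e'$ with the same coefficients. The coefficient matrix of the solution is therefore positive semidefinite, and hence a Gram matrix. ∎

**Step 2: Growing a tree.** Let $f_1=F_1/\log^2n$ and $f_{j+1}=pf_j^2$. Let $k$ be the last index with $F_k>1$; it depends only on $\alpha$. Each of $f_1,\dots,f_k$ lies between a positive power of $n$ and $1/p$, and $f_{k+1}\le1$. Set
$$h_j=\lceil f_{j+1}^2\rceil\ \ (j<k),\qquad h_k=\lceil\log^2n\rceil,$$
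$$m_1=\lceil f_1^2\rceil,\qquad m_{j+1}=h_jm_j,\qquad w_j=m_j^{-1/2}.$$
Lemma 1 gives $m_{k+1}=o(n)$ and $m_1/p=o(n)$.

View rows and columns as vertices, adjacent when their common entry is observed. The tree has levels $1,\dots,k+1$, and level $j$ has $m_j$ *nodes*. A node at level 1 is a single column. A node $y$ at a later level is a pair of *twin* vertices $y^+,y^-$, and it has a parent node $\bar y$. Odd levels use columns and even levels use rows. The vertices of level $j$ come from a fixed index set $W_j$.

Take $|W_1|=\lfloor m_1/(2p)\rfloor$. Level 1 consists of $m_1$ columns of $W_1$, specified in Steps 4 and 5. To pass from level $j$ to level $j+1$, put $\pi_1=p$ and $\pi_j=p^2$ for $j\ge2$, and proceed as follows.

1. Split level $j$ into as few ordered groups of size at most $1/\pi_j$ as possible. Give each group its own $\lceil20h_j/\pi_j\rceil$ candidate vertices. All the candidates together form $W_{j+1}$.
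2. Assign each candidate to the first node of its group whose vertices are all adjacent to it, if there is one.
3. Each node keeps its first $2h_j$ candidates and pairs them into $h_j$ children.

The number of candidates assigned to a node is binomial with mean at least $5h_j$. So the construction succeeds w.h.p.

We have $20m_{j+1}\le|W_{j+1}|\lesssim m_{j+1}+h_j/\pi_j$, and we claim that this is $o(n)$. For $j<k$ we have $1/\pi_j\le m_j$, because $m_1\ge f_2/p$ and, when $k\ge3$, $m_2\ge f_2f_3/p^2$. For $j=k$, note that $k\ge2$ implies $np^2\ge F_2>1$, and hence $\alpha<1/2$. The claim follows. We can thus fix the $W_j$ as disjoint subsets of $[n]$ whose complement $W_0$ has size $(1-o(1))n$.

Now condition on level 1 and on all assignments. The conditioning event is a product of events, one for each pair consisting of a candidate and a node. Consequently:

> **(I)** The groups of entries belonging to different such pairs are independent. An entry between a vertex of level $j+1$ and a non-parent node of level $j$ is observed with probability at most $p$. Twins have the same law of adjacency to level $j$.

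Each node $x$ at a level $j\le k$ supplies one link. One of its vectors is $d_x$, which is the coordinate vector of $x$ at level 1 and $(e_{x^+}-e_{x^-})/\sqrt2$ at later levels. The other is the normalized indicator of the $2h_j$ vertices in the children of $x$. Since an indicator is constant on twins, these links form a system.

**Step 3: Cancelling the observed entries.** Take orthonormal vectors $z_0$ and $z_x$, one for each node $x$. Label the link of a node $x$ at level $j\le k$ by
$$\phi_x=c_x+\sqrt{w_j}\,z_x ,$$
where $c_x$ is defined recursively. At level 1, put $c_x=\sqrt{w_1}\,z_0$. Let $\Gamma_j$ be the Gram matrix of the $c_x$ at level $j$. For $j<k$, a node $x$ at level $j$ and a node $y$ at level $j+1$, put
$$\epsilon_{xy}=\mathbf 1\{y^+\sim x\}-\mathbf 1\{y^-\sim x\},\qquad
c_y=-\frac1{\sqrt{h_jw_j}}\sum_x\epsilon_{xy}\,\Gamma_j(x,\bar y)\,z_x. \tag{4}$$
Here $y^\pm\sim x$ means that $y^\pm$ is adjacent to some vertex of $x$. The effect of (4) is to move a value from an observed twin to its unobserved partner.

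**Lemma 3.** *W.h.p., the matrix $X$ generated by these links and labels satisfies $\|\mathcal P_\Omega(X)\|_F^2\le\log n$.*

The proof is in Appendix A.

**Step 4: Proof of part (a).** Let
$$L^\star=uu^\top,\qquad u=\mathbf 1_{W_1}+(2h_1)^{-1/2}\mathbf 1_{W_2}.$$
Its coherence is at most $n/|W_1|\lesssim np\rho^{-4}\log^4n$.

Let $(i_0,j_0)$ be the first observed entry of $W_0\times W_0$. W.h.p. it exists, and row $i_0$ has between $1$ and $m_1$ neighbors in $W_1$. Call the first of them $j^*$. Choose level 1 to exclude $j^*$ and to include all the other neighbors in $W_1$, and grow the tree.

Grow a second tree from column $j_0$ in the same way, exchanging rows and columns. Use label directions $z_0',z_x'$ orthogonal to the first set, and call its matrix $X'$. The two trees use disjoint vertices and disjoint blocks of entries.

The blocks $W_1\times W_1$ and $W_2\times W_2$ have not been examined. In each of them, the vertices outside the trees span a balanced random bipartite graph of expected degree at least $\log^2n$. W.h.p., such a graph is connected and has a perfect matching [Bol01].

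Fix $t\in(0,1]$ and a further orthogonal unit vector $z_\star$. Regarding a single observed entry as a link, use the following system.

- The links of both trees carry their labels multiplied by $\sqrt t$, with $z_\star$ added at level 1.
- Each edge $(i,j)$ of the two matchings carries the label $u_jz_\star$.
- The entry $(i_0,j_0)$ carries the label $t\sqrt{w_1}\,z_\star-\sqrt t\,(z_0+z_0')$.

There are $o(n)$ links, so Lemma 2 applies. Let $M$ be the generated matrix and let $E=\mathcal P_\Omega(M-L^\star)$.

Outside row $i_0$ and column $j_0$, we have $M=L^\star+t(X+X')$. On row $i_0$, the matrix $L^\star$ vanishes and
$$M_{i_0j}=\begin{cases}2t+t^2w_1,&j=j_0,\\ t\sqrt{w_1}\,u_j,&j\text{ belongs to a matching},\\0,&\text{otherwise.}\end{cases}$$
The only matched column of $W_1$ observed in this row is $j^*$. W.h.p., at most $2p|W_2|\lesssim h_1(pm_1+1)$ columns of $W_2$ are observed. The squared norm of the observed part of the row is therefore at most a constant times $t^2(1+pf_1)\le2t^2$. The same holds for column $j_0$. By Lemma 3,
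$$0<\delta\lesssim t\sqrt{\log n}.$$

Now take any solution $\hat L$, with the labels provided by Lemma 2. Every observed entry between matched vertices of $W_1$ equals 1. Hence the labels of these matching edges are unit vectors, and two of them coincide whenever an observed entry joins their edges. By connectivity they all coincide.

Row $i_0$ of $\hat L$ is thus constant on the matched columns of $W_1$. The observation at $j^*$ fixes that constant as $t\sqrt{w_1}$. Therefore
$$\|\hat L-L^\star\|_F\ge t\sqrt{w_1(|W_1|-m_1)}\gtrsim t\sqrt{f_1/p}=\frac{t\rho}{\sqrt p\,\log n},$$
which proves (a).

**Step 5: Proof of part (b).** Fix $W\subset W_0$ of size $\lfloor n/(2+2C_\lambda^2)\rfloor$, and let $L^\star=\mathbf 1_W\mathbf 1_W^\top$. Use one tree with a fixed level 1 and labels $\sqrt t\,\phi_x$. Add a perfect matching of $W\times W$ with all labels equal to $z_\star$. This system has fewer than $\lambda^{-2}$ links and generates $M=L^\star+tX$. Hence $0<\delta\le t\sqrt{\log n}$.

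For distinct level-1 nodes $x',x$, let $N_{x'x}$ count the children of $x'$ whose twins are both adjacent to $x$. Put $N_{xx}=0$. By (I), the entries of $N$ are independent. At least half of the off-diagonal entries have law $\mathrm{Bin}(h_1,p^2)$, and the rest vanish.

By Lemma 1, $\bar d:=m_1h_1p^2\ge(pf_1f_2)^2$ is at least a positive power of $n$. The scalar and matrix Bernstein inequalities [Tro12] give, w.h.p.,
$$\sum_{x',x}N_{x'x}\ge m_1\bar d/3,\qquad\|N-\mathbb EN\|\lesssim\sqrt{\bar d\log n}.$$
Also $\|\mathbb EN\|_F\le\bar d$.

Let $\Phi$ be the Gram matrix of the level-1 labels of a solution $\hat L$. Links are fully observed, so $\Phi_{xx}=2tw_1$. For a child $y$ of $x'$,
$$\hat L_{y^+x}+\hat L_{y^-x}=\sqrt{2/h_1}\,\Phi_{x'x}.$$
Hence $\Phi_{x'x}=tw_1$ whenever $N_{x'x}>0$. Since $\Phi\succeq0$,
$$tw_1m_1\bar d/3\le\langle N,\Phi\rangle\le\bar d\,\|\Phi\|_F+o(\bar d)\,tw_1m_1 .$$
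The matrix $L^\star$ vanishes on the tree, so $\Phi$ is a compression of $\hat L-L^\star$ to orthonormal vectors. We conclude that
$$\|\hat L-L^\star\|_F\ge\|\Phi\|_F\gtrsim tf_1=t\,n^{\alpha-2\gamma}/\log^2n ,$$
which proves (b). ∎

### 3.2 Proofs of Theorems 2 and 3

Call $\hat L$ *minimal* if the nuclear norm has a subgradient at $\hat L$ that is supported on $\Omega$. By first-order optimality, all solutions of (1) and (2) are minimal.

**Lemma 4.** *Let Assumptions 1–2 hold with $np\ge\mu\log^2n$. W.h.p., the following holds for every minimal $\hat L$, with SVD $\sum_l\sigma_lu_lv_l^\top$, and every $L^\circ$ satisfying $L^\circ=\Pi_UL^\circ\Pi_V$. Put*
$$\Delta=\hat L-L^\circ,\qquad D=\|\Delta\|_F,\qquad\omega=\|\mathcal P_\Omega(\Delta)\|_F+2\sqrt\nu D,$$
$$\Theta=\sum_l\sigma_l\big(|\Pi_U^\perp u_l|^2+|\Pi_V^\perp v_l|^2\big).$$
*Then*
$$pD^2\lessapprox\rho^2\omega^2\qquad\text{and}\qquad pD^2\lessapprox\omega^2+\omega\Theta. \tag{5}$$

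The proof is in Appendix B. We also use the following consequence of the matrix Bernstein inequality, valid w.h.p., where $J$ is the all-ones matrix:
$$\|\mathcal P_\Omega(J)-pJ\|\lesssim\sqrt{np\log n}. \tag{6}$$

**Proof of Theorem 2.** Take $L^\circ=L^\star$. Comparing the objective values at $\hat L$ and $L^\star$ gives
$$\|\mathcal P_\Omega(\Delta)\|_F\le2\delta+\lambda(\|L^\star\|_*-\|\hat L\|_*)\le2\delta+\lambda\sqrt r\,D .$$
Thus $\omega^2\lesssim\delta^2+\mu D^2/n$. By (5), $pD^2\lessapprox\rho^2\delta^2+\rho^2\mu D^2/n$. The sample size condition lets us absorb the last term. ∎

**Proof of Theorem 3.** Define
$$Y^\circ=U\min(p\Sigma/\tau,I)V^\top,\qquad L^\circ=L^\star-(\tau/p)Y^\circ .$$
Then $Y^\circ$ is a subgradient of the nuclear norm at $L^\circ$, and $\|L^\circ-L^\star\|_F\le\sqrt r\,p^{-2/3}\bar\delta$. It remains to bound $D$.

Optimality provides a subgradient $Y$ at $\hat L$ with
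$$\tau(Y-Y^\circ)=\mathcal P_\Omega(E-\Delta)+\tau R,\qquad R=p^{-1}\mathcal P_\Omega(Y^\circ)-Y^\circ. \tag{7}$$
The entries of $Y^\circ$ are inner products of vectors of norm at most $\sqrt\nu$. Entrywise multiplication by $Y^\circ$ therefore multiplies spectral norms by at most $\nu$. By (6), $\|R\|\lessapprox(np)^{-1/2}$.

Since $u_l^\top Y^\circ v_l\le(|\Pi_Uu_l|^2+|\Pi_Vv_l|^2)/2$, we have
$$\langle Y-Y^\circ,\Delta\rangle\ge\|\hat L\|_*-\langle Y^\circ,\hat L\rangle\ge\Theta/2 .$$
Also $\|\Delta\|_*\le\Theta/2+\sqrt{2r}\,D$. Taking the inner product of (7) with $\Delta$ now yields
$$\|\mathcal P_\Omega(\Delta)\|_F^2+\tau\Theta\lessapprox\bar\delta^2+\tau D/\sqrt{np}.$$

Write $D=xp^{-2/3}\bar\delta$ and $\eta=n^{-1/2}p^{-5/6}$. The last display gives $\omega\lessapprox\bar\delta(1+\eta x)$ and $\Theta\lessapprox p^{-1/3}\bar\delta(1+\eta x)$. The second bound in (5) then gives $x\lessapprox1+\eta x$. For $\alpha<3/5$, $\eta$ is a negative power of $n$, so $x\lessapprox1$. ∎

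## 4 Prior art

**Matrix completion.** Exact recovery by nuclear norm minimization goes back to Candès and Recht [CR09], and Lemma 2 uses their method of dual certificates. Recent work [Har26, YCT+26] establishes exact recovery from $O(\mu rn\log n)$ entries. For random noise, see [Klo14, CCF+20].

**Tuning-free methods.** Program (2) is modeled on the square-root Lasso [BCW11]. Klopp [Klo14] studied a version with an entrywise constraint. For square-root robust PCA with deterministic noise, Zhang, Yan and Wright [ZYW21] prove a stability bound that loses a factor of order $n$.

**Adversarial noise.** Our example starts from the idea in [KS21] of using a direction that is nearly invisible to the sampling and close to the tangent space. The tree makes such a direction part of every minimizer while keeping the noise small. Kostin, Krahmer and Stöger [KKS23] refine the corresponding analysis for blind deconvolution.

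**Uniform sampling inequalities.** Lemma 5 below is a covering argument in the spirit of the optimistic rates of [SST10, FS11]. The use of the spectral bound (6) in matrix completion is standard; see [BJ14].

## 5 Discussions

For the class of matrices in Theorem 2, the worst-case error of square-root MC is now determined up to logarithms. Three questions remain open.

- *Bounded coherence.* For $\alpha<2/5$, our bounds locate the exponent only within $[\alpha/2-2\gamma,\ \alpha/2-\gamma]$.
- *Larger penalties.* Theorem 1 covers $\lambda=O(1/\sqrt n)$, which includes the choice in [YM22]. It does not cover larger penalties chosen using $p$ and $r$. We also do not claim that Theorem 3 is sharp.
- *Noise independent of the sample.* Our examples depend on $\Omega$. Their exponents need not apply to a fixed approximately low-rank matrix, as in the simulations of [YM22].

## A Proof of Lemma 3

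### A.1 Induction on the size of the labels

We claim that w.h.p., at each level $j\le k$,
$$\max_x|c_x|^2\lesssim w_j,\qquad\|\Gamma_j\|\lesssim f_j^2w_j. \tag{8}$$
This is immediate for $j=1$. Whenever (8) holds, it implies
$$|\Gamma_j(x,x')|\lesssim w_j,\qquad\sum_x\Gamma_j(x,x')^2\le\|\Gamma_j\|\,|c_{x'}|^2\lesssim f_j^2w_j^2,\qquad\|\Gamma_j\|_F^2\lesssim f_j^2. \tag{9}$$

Let $j<k$, and condition on labels at level $j$ that satisfy (8). By (I), the $\epsilon_{xy}$ are independent and symmetric, and each is nonzero with probability at most $4p$. Note that $\epsilon_{\bar yy}=0$.

By (4) and (9), $|c_y|^2$ is a sum of independent nonnegative terms of size $O(w_j/h_j)$. Its mean is $O(f_{j+1}w_j/h_j)$. Since $f_{j+1}\ge\log n$, Bernstein's inequality and a union bound give
$$\max_y|c_y|^2\lesssim f_{j+1}w_j/h_j\le w_{j+1}.$$

Next, $\sum_y\mathbb E\,c_yc_y^\top$ is diagonal. By (9), its entries are at most a constant times
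$$\frac p{h_jw_j}\cdot h_jf_j^2w_j^2=f_{j+1}w_j\lesssim f_{j+1}^2w_{j+1}.$$
For independent positive semidefinite matrices $S_y$ of dimension at most $n$ and norm at most $b$, the matrix Chernoff inequality [Tro12] gives $\|\sum S_y\|\lesssim\|\sum\mathbb ES_y\|+b\log n$ w.h.p. Apply it to $S_y=c_yc_y^\top\mathbf 1\{|c_y|^2\le Cw_{j+1}\}$. This gives $\|\Gamma_{j+1}\|\lesssim f_{j+1}^2w_{j+1}$ and completes the induction.

### A.2 The observed entries

Regard $z_0$ as belonging to level 0. The vector attached to a vertex at level $j$ involves only directions $z$ from levels $j-2$, $j-1$ and $j$. Rows and columns have levels of opposite parity, so $X$ is supported on pairs of consecutive levels.

Let $\xi$ be a vertex of a node $x$ at level $j$, and let $y$ be a node at level $j+1$. Put $\epsilon_{xy}=0$ if $j=k$. By (4), the entry of $X$ between $\xi$ and $y^\pm$ equals
$$\frac{d_x(\xi)}{\sqrt{2h_j}}\Big[(1\mp\epsilon_{xy})\Gamma_j(x,\bar y)+w_j\mathbf 1\{x=\bar y\}\Big]+\frac{\sqrt{w_{j-1}}\,\langle c_{\bar y},z_{\bar x}\rangle}{2\sqrt{h_{j-1}h_j}}, \tag{10}$$
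where the last term is absent for $j=1$. Condition on labels at level $j$ that satisfy (8). We bound the sum of squares over $\Omega$ for each term of (10).

*First term, $x=\bar y$.* There are at most $4m_{j+1}$ such entries, each of size $O(w_j/\sqrt{h_j})$. They contribute $O(1)$.

*First term, $x\ne\bar y$ and $j<k$.* If exactly one twin is adjacent to $x$, the factor $1\mp\epsilon_{xy}$ vanishes at that twin. A nonzero observed value therefore requires both twins to be adjacent to $x$, which has probability at most $4p^2$. The expected contribution is $O(p^2\|\Gamma_j\|_F^2)=O(p^2f_j^2)=O(1)$.

*First term, $x\ne\bar y$ and $j=k$.* The expected contribution is $O(p\|\Gamma_k\|_F^2)=O(f_{k+1})=O(1)$.

*Last term.* It vanishes when $x=\bar y$, because $\epsilon_{\bar xx}=0$. Every other entry is observed with probability at most $p$. The sum of squares over all entries is $w_{j-1}\operatorname{tr}\Gamma_j\lesssim\sqrt{h_{j-1}}\lesssim f_j$. The expected contribution is $O(pf_j)=O(1)$.

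There are boundedly many levels, so Markov's inequality completes the proof. ∎

## B Proof of Lemma 4

For a matrix $X$ supported on a rectangle $I\times I'$, define
$$\mathsf c(X)=\inf\ \max_{i\in I}|a_i|^2\Big(\sum_{j\in I'}|b_j|^2+|I|\max_{j\in I'}|b_j|^2\Big),$$
where the infimum is over factorizations $X_{ij}=\langle a_i,b_j\rangle$ on the rectangle. Normalizing $\max_i|a_i|=1$ and concatenating factorizations shows that $\mathsf c(X_1+X_2+X_3)\le3\sum_l\mathsf c(X_l)$.

**Lemma 5.** *W.h.p., for all rectangles and all such $X$,*
$$p\|X\|_F^2\lesssim\|\mathcal P_\Omega(X)\|_F^2+\mathsf c(X)\log^3n,\qquad\|\mathcal P_\Omega(X)\|_F^2\lesssim p\|X\|_F^2+\mathsf c(X)\log^3n .$$
*The same bounds hold with $\mathsf c(X^\top)$ in place of $\mathsf c(X)$.*

The proof is in Section B.1. We also use [CR09, Theorem 4.1]: if $np\ge C\mu r\log n$, then w.h.p.
$$p\|H\|_F^2\le2\|\mathcal P_\Omega(H)\|_F^2\quad\text{for all }H\in T:=\{KV^\top+UK'^\top:K,K'\in\mathbb R^{n\times r}\}. \tag{11}$$
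On the events of Lemma 5, (6) and (11), the rest of the proof is deterministic. We may assume $D>0$ and, by scaling, $\omega=1$. In particular $\nu D^2\le1/4$.

**Step 1: factorizing the error.** Write
$$\Delta=Z+KV^\top+UK'^\top,\qquad Z=\Pi_U^\perp\hat L\,\Pi_V^\perp,\quad K=\Pi_U^\perp\Delta V,\quad K'=\Delta^\top U .$$
Let $A$ and $B$ have columns $\sqrt{\sigma_l}\,\Pi_U^\perp u_l$ and $\sqrt{\sigma_l}\,\Pi_V^\perp v_l$, and call their rows $a_i$ and $b_j$. Then $Z=AB^\top$. Put $P=AA^\top$ and $Q=BB^\top$, so that $\Theta=\operatorname{tr}P+\operatorname{tr}Q$.

Let $Y$ be a subgradient at $\hat L$ supported on $\Omega$. Since $Yv_l=u_l$ and $\Pi_U^\perp L^\circ=0$,
$$P=\Pi_U^\perp\Delta Y^\top\Pi_U^\perp=\Delta Y^\top-\Pi_U\Delta Y^\top-\Pi_U^\perp\Delta Y^\top\Pi_U. \tag{12}$$
The rows of $Y$ have norm at most 1, so the diagonal of $\Delta Y^\top$ has Euclidean norm at most $\|\mathcal P_\Omega(\Delta)\|_F$. By incoherence, the diagonals of the other two terms have norm at most $\sqrt\nu D$ each. The same argument applies to $Q$. Hence
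$$\sum_i|a_i|^4\le1,\qquad\sum_j|b_j|^4\le1. \tag{13}$$

Number the rows in decreasing order of $|a_i|^4+|K_i|^2/D^2$, where $K_i$ is row $i$ of $K$. Number the columns likewise, using $b_j$ and $K'_j$. Then
$$|a_i|^2\le\sqrt{2/i},\quad|K_i|^2\le2D^2/i,\qquad|b_j|^2\le\sqrt{2/j},\quad|K_j'|^2\le2D^2/j. \tag{14}$$

For $1\le s\le n$, let $G(s)$ be the Frobenius norm of $\Delta$ on $\{i\ge s,\ j\ge s\}$, and set
$$\Lambda(s)=\max_{s\le k\le n}\frac{\|P\|_{(k)}+\|Q\|_{(k)}}{\sqrt k}.$$
We have $\Lambda(1)\le\Theta$, and (13) gives $\Lambda(s)\le2\sqrt{n/s}$.

**Step 2: bounding $G$ by $\Lambda$.** Consider the rectangle $[k,2k)\times[k,n]$. Project the $b_j$ onto the span of its at most $k$ vectors $a_i$. This leaves $Z$ unchanged on the rectangle, and the projected vectors have total squared norm at most $\|Q\|_{(k)}$. By (14), on this rectangle,
$$\mathsf c(Z)\lesssim1+\Lambda(k),\qquad\mathsf c(KV^\top)\lesssim\frac{D^2}k(r+k\nu),\qquad\mathsf c(UK'^\top)\lesssim\nu D^2. \tag{15}$$
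The transposed estimates hold on $[2k,n]\times[k,2k)$, with the roles of the last two matrices exchanged. For $k=\lceil s\rceil,2\lceil s\rceil,4\lceil s\rceil,\dots$, these rectangles partition $\{i,j\ge s\}$. Lemma 5 gives
$$pG(s)^2\lesssim\big(1+\Lambda(s)+D^2/s\big)\log^4n. \tag{16}$$

**Step 3: bounding $\Lambda$ by $G$.** We show that for all $s,s'\in[1,n]$,
$$\Lambda(s)\lesssim G(s')+\sqrt{s'/s}. \tag{17}$$
Let $S$ project onto the coordinates with index below $s'$, and put $\bar S=I-S$. From $A^\top A=A^\top SA+A^\top\bar SA$, together with (12) and (13), we get
$$\|P\|_{(k)}\le\sqrt{s'}+\|\bar SP\bar S\|_{(k)}\le\sqrt{s'}+\|\bar S\,\Pi_U^\perp\Delta\|_{(k)}.$$
Decompose
$$\bar S\,\Pi_U^\perp\Delta=\bar S\,\Pi_U^\perp(\bar S\Delta\bar S)-\bar S\,\Pi_US\Delta\bar S+\bar SKV^\top S+\bar SAB^\top S .$$
The first term has $(k)$-norm at most $\sqrt k\,G(s')$. The next two have nuclear norm at most $\sqrt{s'\nu}\,D\le\sqrt{s'}/2$ each. By Cauchy–Schwarz and (13), the last has $(k)$-norm at most
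$$\|P\|_{(k)}^{1/2}\|SB\|_F\le\big(\|P\|_{(k)}\sqrt{s'}\big)^{1/2}.$$
Rearranging gives $\|P\|_{(k)}\lesssim\sqrt k\,G(s')+\sqrt{s'}$. The same holds for $Q$, and (17) follows.

**Step 4: the leading rows and columns.** We show that
$$pD^2\lessapprox\Lambda_0:=1+\min\{\Lambda(1),\sqrt{np}\}. \tag{18}$$
Let $\bar s$ be the power of two in $[p^{-1}\log^5n,\ 2p^{-1}\log^5n)$. Subscripts $<$ and $\ge$ retain the rows of a matrix with index below $\bar s$ and at least $\bar s$, respectively. The restriction of $\Delta$ to $\{\min(i,j)<\bar s\}$ equals $H+\Xi+Z_0$, where
$$H=K_<V^\top+UK_<'^\top\in T,\qquad\Xi=U_<K_\ge'^\top+K_\ge V_<^\top,$$
and $Z_0$ is the restriction of $Z$. Applying (11) to $H$ gives
$$pD^2\lesssim1+pG(\bar s)^2+p\|\Xi\|_F^2+\|\mathcal P_\Omega(\Xi)\|_F^2+p\|Z_0\|_F^2+\|\mathcal P_\Omega(Z_0)\|_F^2 .$$
We bound these terms in turn.

- Since $\Lambda(\bar s)\lesssim\Lambda_0$, (16) gives $pG(\bar s)^2\lesssim\Lambda_0\log^4n+pD^2/\log n$. The last term is absorbed into the left side.
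- We have $p\|\Xi\|_F^2\lesssim p\bar s\nu D^2\lessapprox1$. By (14), both $\mathsf c(U_<K_\ge'^\top)$ and $\mathsf c(V_<K_\ge^\top)$ are $O(\nu D^2)$. Lemma 5 then gives $\|\mathcal P_\Omega(\Xi)\|_F^2\lessapprox1$.
- By (13), $p\|Z_0\|_F^2\le p\sqrt{\bar s}\,(\|P\|+\|Q\|)\lessapprox\sqrt p\,\Lambda(1)\lesssim\Lambda_0$.
- Lemma 5 and (15), on the rectangles with $k=1,2,4,\dots,\bar s/2$, give $\|\mathcal P_\Omega(Z_0)\|_F^2\lessapprox1+\Lambda(1)$. Alternatively, $Z_{ij}^2\le|a_i|^2|b_j|^2$, so (6) and (13) give $\|\mathcal P_\Omega(Z_0)\|_F^2\lesssim p\sqrt{\bar sn}+\sqrt{np\log n}\lessapprox\sqrt{np}$.

This proves (18). It implies the second bound in (5), and also the first when $\alpha\ge2/5$.

**Step 5: iterating.** Let $\alpha\le2/5$. By Lemma 1, choose $\ell$ with $F_1\cdots F_\ell=\sqrt n$. The preceding product is at most $\sqrt n$ and the sequence decreases, so $F_1,\dots,F_\ell\ge1$. Define
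$$s_0=1,\qquad s_j=(F_1\cdots F_j)^2,\qquad x_0=\frac{pD^2}{F_1},\qquad x_j=1+\frac{\Lambda(s_{j-1})}{F_j}\quad(1\le j\le\ell).$$
The bound $\Lambda(s)\le2\sqrt{n/s}$ gives $x_\ell\le3$.

Fix $1\le j<\ell$. Since $F_1\ge p^{-3/4}$, we have $s_jF_{j+1}\ge F_1^2F_2\ge F_1/p$. Thus $D^2/s_j\le x_0F_{j+1}$. By (16) and (3),
$$G(s_j)^2\lessapprox\frac{F_{j+1}}p(x_{j+1}+x_0)=F_j^2(x_{j+1}+x_0).$$
Now (17), with $s=s_{j-1}$ and $s'=s_j$, gives $x_j\lessapprox(x_{j+1}+x_0)^{1/2}$. Backward induction yields $x_1\lessapprox(1+x_0)^{1/2}$.

Finally, (18) gives $x_0\lessapprox x_1$. Hence $x_0\lessapprox1$, that is, $pD^2\lessapprox F_1=\rho^2$. ∎

### B.1 Proof of Lemma 5

First suppose that all $|a_i|,|b_j|\le1$, and let $m=|I|+|I'|$. Fix a power of two $t\in[1/(2n),1]$.

By the Johnson–Lindenstrauss lemma [JL84], the vectors can be mapped into the ball of radius 2 in dimension $O(t^{-2}\log n)$ while changing each inner product by at most $t/8$. Round the images to a fixed $(t/40)$-net of that ball. The resulting matrix $\tilde X$ is within $t/4$ of $X$ in every entry. Thus the set $\mathcal B=\{|\tilde X_{ij}|\ge3t/4\}$ satisfies
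$$\{|X_{ij}|\ge t\}\subset\mathcal B\subset\{|X_{ij}|\ge t/2\}.$$

For given $m$ and $t$, the set $\mathcal B$ belongs to a nonrandom family of at most $\exp(Cmt^{-2}\log^2n)$ sets. This count includes the choice of the rectangle. Bernstein's inequality and a union bound show that w.h.p., for all $m$, $t$ and $\mathcal B$,
$$\big|\,|\mathcal B\cap\Omega|-p|\mathcal B|\,\big|\le\tfrac12p|\mathcal B|+C'mt^{-2}\log^2n .$$

Multiply by $t^2$ and sum over $t$. For $|x|\le1$,
$$\frac{x^2-n^{-2}}4\le\sum_tt^2\mathbf 1\{|x|\ge t\}\le\sum_tt^2\mathbf 1\{|x|\ge t/2\}\le6x^2 .$$
Both inequalities of the lemma follow, with additive term $O(m\log^3n)$.

For a general factorization, normalize $\max_i|a_i|=1$. Split the nonzero columns into classes $I'_\beta=\{j:\beta/2<|b_j|\le\beta\}$, where $\beta=2^{-l}\max_j|b_j|$ and $l\ge0$. Apply the preceding case to each class after rescaling. The additive terms sum to at most a constant times
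$$\log^3n\sum_\beta\beta^2(|I|+|I'_\beta|)\lesssim\log^3n\Big(|I|\max_j|b_j|^2+\sum_j|b_j|^2\Big).$$
Taking the infimum over factorizations proves the claim. The transposed statement follows by symmetry. ∎
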